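# How Much Data Can a Truthful Facility Location Mechanism Publish?

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator who collects people's locations in order to place a facility may also wish to publish statistics about them. Xiao showed that if players pay for leaked information, measured by max-divergence, then publishing a rich synopsis conflicts with truthfulness and efficiency. He left open whether the conflict persists when leakage is measured by mutual information. We show that it does, for synopses of small enough error, and we give tight bounds on the welfare that publication costs.

Let each of $n$ players lose $\nu$ times the mutual information between his type and the output. Let the synopsis have constant failure probability and error $\gamma$, below a small constant, on predicates that shatter $d$ types, where $2\le d\le\gamma n$. If the prior gives each of these types positive probability, then every truthful mechanism, even with payments, loses $\Omega(\nu d/\gamma^2)$ welfare in any metric space of diameter at most 1, and $\Omega(\nu d^3/\gamma^2)$ on the line. A moneyless mechanism that is truthful for every prior loses $\Omega(\nu d^2/\gamma^2)$ in any such space.

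Each bound is attained whenever it is at most a small constant times $n$: the first in a space that we construct, the second on the discretized line, and the third on a star. For constant $\nu$ and small constant $\gamma$, the finest discretization of the line whose histogram can be published truthfully has $\Theta(n^{1/3})$ points.

## 1 Introduction

People who value their privacy need a reason to report their data honestly. In mechanism design the reason is influence: a resident reveals where he lives because this may bring a new hospital closer. Chen et al. [5] showed that influence can outweigh the loss of privacy in discrete facility location, when the hospital's location is all that is published.

**Publishing more than the outcome.** Agencies often publish summaries of their data as well. A summary exposes every player, including those with almost no chance of moving the hospital. Xiao [15] turned this observation into two impossibility results. The first concerns one particular mechanism, which publishes a histogram with about $\sqrt n$ bins. The second concerns every sufficiently efficient mechanism that publishes a synopsis for a class of large VC-dimension.

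The second result charges a player for the most revealing output, however unlikely it is. Xiao also considers mutual information, which charges for what an observer learns on average. He notes that his result on synopses is not known to extend to this measure [15, Appendix C.2]. The difference matters, since an $\varepsilon$-differentially private release can have max-divergence $\varepsilon$ but has mutual information only $O(\varepsilon^2)$.

We prove the extension and then ask how far it can be improved. A curator can give every player some influence by occasionally choosing an inferior location. Publication therefore has a price in welfare, and we determine this price in several settings.

## 2 Our results

### 2.1 Our model

We study the 1-facility location game in a metric space of diameter at most 1. A player's type is drawn from a prior $\pi$. His utility is his expected value for the outcome, less any payment, less $\nu$ times the mutual information between his type and the output.

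A mechanism is *$\pi$-truthful* if honesty maximizes this utility whatever the others report. It is *prior-free truthful* if this holds for every prior. It is *$\delta$-efficient* if its expected total distance is always within $\delta$ of the optimum. Section 3 has the formal definitions.

The synopsis has error $\gamma$ and fails with probability at most $\rho$. We fix $\rho\in(0,1)$, and hidden constants depend only on $\rho$.

### 2.2 The price of a synopsis

**Theorem 2.1 (see Theorems 5.4–5.6).** *Let $\gamma$ be below a small constant. Suppose a $\delta$-efficient mechanism publishes a synopsis for a class that shatters a set $A$ of $d$ types, where $2\le d\le\gamma n$.*

1. *If it is $\pi$-truthful for some $\pi$ that is positive on $A$, then $\delta=\Omega(\nu d/\gamma^2)$.*
2. *If it is moneyless and prior-free truthful, then $\delta=\Omega(\nu d^2/\gamma^2)$.*
3. *Under the hypothesis of item 1, if the space is a subset of $[0,1]$, then $\delta=\Omega(\nu d^3/\gamma^2)$.*

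Item 1 is the mutual information analogue of [15, Corollary 5.16]. That corollary allows any $\gamma<1/10$, while we need a smaller constant. Items 1 and 3 allow the mechanism to know the prior and to charge secret payments.

**Theorem 2.2 (see Corollary 4.5 and Theorem 4.6).** *For $3\le d\le\gamma n$, each bound above is attained by a prior-free truthful mechanism, provided the bound is at most a small constant times $n$. The first is attained with payments, in a space that depends on the parameters. The second is attained without money on a $d$-vertex star. The third is attained without money on $d$ equally spaced points of the line.*

More generally, take a tree with $q\le\gamma n$ vertices and equal edge lengths, whose longest path has $D$ edges and length 1. Publishing its histogram costs $\Theta(\nu Dq^2/\gamma^2)$, under the same proviso.

Every mechanism is $n$-efficient, so the lower bounds also limit what can be published at any price. For constant $\nu$ and small constant $\gamma$, the limit is $\Theta(\sqrt n)$ histogram entries on a star and $\Theta(n^{1/3})$ on the discretized line. In particular, no truthful mechanism can publish a $\gamma$-accurate version of Xiao's $\sqrt n$-bin histogram, even under the uniform prior on $[0,1]$ (Remark 5.7).

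### 2.3 Beyond VC-dimension

A class of small VC-dimension can still be expensive. Theorem 5.8 converts a moneyless, prior-free truthful mechanism on a finite space into a *replicable* algorithm for estimating the same predicates. For constant parameters the algorithm uses $O(\delta/\nu+d)$ samples, provided this is at most a small constant times $n$. Known lower bounds for replicability thus become lower bounds on welfare loss.

Under Xiao's max-divergence assumption, large VC-dimension is not needed at all. In Appendix A we show that, for $\rho<1/2$, publishing one nonconstant count already costs $\Omega(\nu n/\gamma)$. The bound in [15] is $\Omega(\nu\min(d,\gamma n))$.

### 2.4 Comparison with related work

The closest work after [15] is that of Chen et al. [5], whose mechanisms are also truthful under mutual information cost. They do not publish a synopsis, and they point out that withholding the tally of an election matters. We use two of their ideas: a median with one-sided geometric noise, and bounding the privacy gain of a lie by $\varepsilon$ times a statistical distance. Mixing in a strictly truthful lottery is an idea of Nissim, Smorodinsky and Tennenholtz [13].

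Nissim, Orlandi and Smorodinsky [12] obtain truthful polls by restricting players' later actions, which our mechanisms cannot do. The impossibility results of [8, 14] concern verified data and unbounded privacy valuations. Fish et al. [7] study privacy, welfare and fairness in facility location, with differential privacy as a constraint. We know of no earlier tight bounds on the welfare cost of truthful publication.

VC-dimension lower bounds for private data release go back to Blum et al. [2]. Our Lemma 5.2 is a discrete relative of the van Trees inequality [9]. Identity (5.2) extends the classical computation of a voter's chance of being pivotal when the tally is uniformly distributed [4]. Theorem 5.8 uses correlated sampling as in Bun et al. [3].

## 3 Preliminaries

Logarithms are natural, and $e_a$ is the histogram of a single player of type $a$.

**Games and mechanisms.** Types and locations lie in a metric space $(Q,\mathrm{dist})$ of diameter at most 1. The value of location $s$ to type $a$ is $v(a,s)=-\mathrm{dist}(a,s)$. On input $\underline t\in Q^n$, a mechanism publishes a random output $Y$ that includes a location $s$. It may also charge payments of finite expectation. It is *$\delta$-efficient* if for all $\underline t\in Q^n$ and $x\in Q$,
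$$\mathbb E\sum_i\mathrm{dist}(t_i,s)\le\sum_i\mathrm{dist}(t_i,x)+\delta .$$

**Synopses.** Let $\mathcal C$ be a class of predicates on $Q$. A mechanism is a *$(\gamma,\rho)$-synopsis generator* for $\mathcal C$ if $Y$ determines estimates of $\frac1n\sum_iF(t_i)$, for $F\in\mathcal C$, that on every input are all within $\gamma$ with probability at least $1-\rho$. *Publishing the histogram* means that $\mathcal C$ contains all predicates. The class *shatters* $A$ if its restrictions to $A$ include all predicates on $A$.

**Truthfulness.** Fix a player $i$ and the other reports $\underline t^{-i}$. When $i$ reports $a$, let $P_a$ be the law of $Y$ and let $p(a)$ be his expected payment. Write $v(a,P)$ for the expectation of $v(a,s)$ under $P$, and put $P_\pi=\sum_a\pi(a)P_a$. Priors have finite support, except in Remark 5.7.

**Definition 3.1.** A strategy $\sigma$ is a randomized map from types to reports. With $T\leftarrow\pi$ and $Y\leftarrow P_{\sigma(T)}$, its utility is
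$$U_i(\sigma)=\mathbb E[v(T,s)-p(\sigma(T))]-\nu_i\,I(T;Y).$$
A mechanism is *$\pi$-truthful* if the identity strategy maximizes $U_i$ for all $i$ and $\underline t^{-i}$.

The cost is that of [15, Definition C.2]. We average the value over $T$ as well. Otherwise a player of type $a$ could use the constant strategy $a$ and obtain the honest value at no cost. Our lower bounds assume that all $\nu_i\ge\nu>0$. Our mechanisms work for all $\nu_i\in[0,\nu]$.

**Distances between distributions.** We write $\mathrm{TV}$ for statistical distance and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $H$ is a Hilbert space distance, that $H^2$ is jointly convex, and that $\mathrm{TV}^2\le H^2\le\mathrm{KL}$. For an honest player and independent $T,T'\leftarrow\pi$, it follows that
$$I(T;Y)\ge\mathbb E\,H^2(P_T,P_\pi)\ge\tfrac12\,\mathbb E\,H^2(P_T,P_{T'}).\tag{3.1}$$

**Fact 3.2 ([15, Equation 5.31]).** *If at least $3n/4$ players report $x$, then a $\delta$-efficient mechanism has $\mathbb E\,\mathrm{dist}(x,s)\le2\delta/n$.*

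Indeed, moving the facility from $x$ to $s$ increases the total distance by at least $\frac n2\mathrm{dist}(x,s)$.

## 4 Mechanisms that publish truthfully

### 4.1 A sufficient condition

**Lemma 4.1.** *Fix $i$ and $\underline t^{-i}$. Suppose the output consists of independent parts $Y_1,\dots,Y_r$ and functions of them. Suppose that changing $i$'s report changes the density of $Y_j$ by a factor of at most $e^{\varepsilon_j}$, and let $P^j_a$ be the law of $Y_j$ on report $a$. If for all $a,b$,*
$$v(a,P_a)-p(a)-v(a,P_b)+p(b)\ \ge\ 2\nu\sum_j\varepsilon_j\,\mathrm{TV}(P^j_a,P^j_b),\tag{4.1}$$
*then honesty maximizes $U_i$ for every prior.*

*Proof.* Let $f_a=\log(dP_a/dP_\pi)$. For each $y$, the numbers $\pi(a)e^{f_a(y)}$ form a distribution over types. Under any strategy, the divergence of the true posterior from this distribution is nonnegative. This gives the standard variational bound $I(T;Y)\ge\mathbb E f_T(Y)$ [1], with equality for the honest strategy. So $\sigma$ reduces the mutual information by at most the average of
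$$\mathbb E_{P_a}f_a-\mathbb E_{P_b}f_a$$
over $a\leftarrow\pi$ and $b\leftarrow\sigma(a)$.

Now $e^{-f_a(y)}=\sum_c\pi(c)\prod_j(dP^j_c/dP^j_a)(y_j)$. Changing $y_j$ alone changes each summand by a factor of at most $e^{2\varepsilon_j}$, and so changes $f_a$ by at most $2\varepsilon_j$. Replacing $P^j_a$ by $P^j_b$ one part at a time bounds the displayed difference by $2\sum_j\varepsilon_j\mathrm{TV}(P^j_a,P^j_b)$. By (4.1), the player loses at least as much as he saves. ∎

We will also use the fact that $\mathrm{TV}(P^j_a,P^j_b)\le1-e^{-\varepsilon_j}\le\varepsilon_j$.

### 4.2 Lines and trees without money

A *$(q,D)$-tree* is the vertex set of a tree with $q\ge2$ vertices whose longest path has $D$ edges, where every edge has length $1/D$. The discretized line of [15] has $D=q-1$. A star has $D=2$.

Root the tree, and let $Q_u$ be the subtree at $u$. The *median* of a histogram is the deepest vertex whose subtree has more than half the weight. It lies in $Q_u$ exactly when $Q_u$ has more than half the weight. It is thus on a heavier side of every edge, and so minimizes total distance.

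The *noisy median* with parameter $\varepsilon_0$ is the median of $h+\zeta$. Here $h$ is the histogram of reports, and the $\zeta_a$ are independent with $\Pr[\zeta_a=j]\propto e^{-\varepsilon_0j/2}$ for integers $j\ge0$. The next lemma adapts the analysis of [5] from paths to trees.

**Lemma 4.2.** *The noisy median is $\varepsilon_0$-differentially private and $(2q/\varepsilon_0)$-efficient. For each fixed $\zeta$, a lie that changes the outcome increases the liar's distance by at least $1/D$.*

*Proof.* Suppose report $a$ and noise $\zeta$ give outcome $s$. Then report $b$ and noise $\zeta+e_a+e_s$ also give $s$. Indeed, the new histogram is the old one plus $e_b+e_s$. Half the total weight grows by 1, the weight of $Q_s$ grows by at least 1, and the weight of each child's subtree grows by at most 1. This map on noise vectors is injective and multiplies probabilities by $e^{-\varepsilon_0}$, which proves privacy.

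The welfare loss is at most $\mathbb E\|\zeta\|_1=q/(e^{\varepsilon_0/2}-1)\le2q/\varepsilon_0$.

Finally, when a player of type $a$ lies, weight crosses edges only in the direction away from $a$. The same is therefore true of the median. ∎

> **Algorithm 4.3 (Attaching a private release $\mathcal S$).**
> Input: reports $\underline t$ with histogram $h$. Set $w=4\nu D$, $\varepsilon_0=1/w$ and $\lambda=8\nu Dn\varepsilon^2$.
> 1. With probability $1-\lambda$, let $s$ be the noisy median. Otherwise, choose $s=a$ with probability $(h_a+w)/(n+qw)$.
> 2. Publish $s$ and an independent sample of $\mathcal S(\underline t)$.

**Theorem 4.4.** *Let $Q$ be a $(q,D)$-tree and let $\mathcal S$ be $\varepsilon$-differentially private. If $\lambda\le1$ and $qw\le n$, then Algorithm 4.3 is moneyless, prior-free truthful, and $8\nu D(\varepsilon^2n^2+q)$-efficient.*

*Proof.* The loss is at most $\lambda n+2q/\varepsilon_0$, as claimed. Both branches of Step 1 are $\varepsilon_0$-differentially private, and so $s$ is too.

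Suppose a player of type $a$ reports $b\ne a$. Let $\alpha$ be the probability over $\zeta$ that this changes the noisy median, and put
$$\Delta=(1-\alpha_0)\alpha+\frac{\lambda}{n+qw},\qquad\text{where }\alpha_0=\lambda .$$
Then $\Delta\ge\lambda/(2n)$. The lie costs at least $\Delta/D$ in value, and it moves the law of $s$ by at most $\Delta$ in statistical distance. The right side of (4.1) is therefore at most
$$2\nu\varepsilon_0\Delta+2\nu\varepsilon^2=\frac{\Delta}{2D}+\frac{\lambda}{4Dn}\le\frac\Delta D .$$
Lemma 4.1 applies. ∎

**Corollary 4.5.** *If $\gamma\le1$ and $32\nu Dq^2\le\rho^2\gamma^2n$, then a moneyless, prior-free truthful mechanism publishes the histogram of a $(q,D)$-tree with $\delta\le40\nu Dq^2/(\rho\gamma)^2$.*

*Proof.* Let $\varepsilon=2q/(\rho\gamma n)$, and let $\mathcal S$ add Laplace noise of scale $2/\varepsilon$ to each count. This is $\varepsilon$-differentially private [6]. Its expected $\ell_1$ error is $\rho\gamma n$, so Markov's inequality gives the required accuracy. The hypothesis implies $\lambda\le1$ and $qw\le n$. ∎

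### 4.3 A linear price with payments

In Algorithm 4.3 the types compete for a single lottery. We now build a space in which one location can reward many types at once. A crowded type receives a weaker incentive, so we add more noise to its count. Payments keep its members from posing as a rare type.

**Theorem 4.6.** *Let $3\le d\le n$ and $\gamma\le1$, and suppose $\nu d/\gamma^2\le cn$ for a small enough constant $c$. There is a finite metric space of diameter between $1/2$ and $1$, and a class of VC-dimension $d$ on it, with a prior-free truthful, $O(\nu d/\gamma^2)$-efficient $(\gamma,\rho)$-synopsis generator. Its payment function is determined by its published output.*

*Proof.* Set
$$\beta=\frac{\rho\gamma}4,\qquad w=\frac nd,\qquad\theta=\frac{384\nu}{\beta^2w},\qquad\varepsilon_0=\frac1{16\nu},\qquad N=384n^2.$$
Choose $c$ so that $\theta\le1/8$. Let $(A,\mathrm{dist}_0)$ be the $d$-vertex star of diameter 1, and let $Q=A\times\{0,1\}^A\times[N]$. For distinct points define
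$$\mathrm{dist}\big((a,z,l),(a',z',l')\big)=\tfrac12\mathrm{dist}_0(a,a')+\theta\,(4-z_{a'}-z'_a).$$
The second term is symmetric and lies in $[2\theta,4\theta]$, so this is a metric of the stated diameter. The class consists of all predicates of the first coordinate. Step 2 below adds noise to the logarithm of a count, as in [10].

> **Algorithm 4.7.**
> Input: the histogram $h$ of first coordinates.
> 1. Let $a'$ be the noisy median of $h$ on the star, and let $l'$ be uniform in $[N]$.
> 2. Independently for each $a\in A$, let $y_a=\log(h_a+w)+\mathrm{Lap}(\beta)$, and let $z'_a$ be an independent bit with mean $\frac23-\frac{w}{3(h_a+w)}$.
> 3. Publish $s=(a',z',l')$ and $y$. Charge $\frac{\theta w}{6}(1-4\beta^2)e^{-2y_a}$ for a report with first coordinate $a$.

*Accuracy.* The estimate $e^{y_a}-w$ of $h_a$ has expected error $(h_a+w)\beta/(1-\beta^2)$. These errors sum to at most $4\beta n=\rho\gamma n$, and Markov's inequality applies.

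*Efficiency.* By Lemma 4.2 the loss is at most $d/\varepsilon_0+4\theta n=O(\nu d/\gamma^2)$.

*Truthfulness.* Fix the other reports. Let $u_a$ be $w$ plus the number of them with first coordinate $a$, so that $1\le w\le u_a\le2n$. We apply Lemma 4.1 to the parts $a'$, $l'$, and $(y_a,z'_a)$ for $a\in A$. The mean of $z'_a$ lies in $[\frac13,\frac23]$, so the pair $(y_a,z'_a)$ has parameter at most
$$\frac1{\beta u_a}+\frac{w}{u_a(u_a+1)}\le\frac2{\beta u_a}.$$

Let a player of type $(a,z,l)$ report first coordinate $b$. If $b=a$, nothing changes. Otherwise only the median and the pairs at $a$ and $b$ change in law. Let $\alpha$ be the probability that the median changes, and put $G=u_a^{-2}+u_b^{-2}$. The right side of (4.1) is at most
$$2\nu\varepsilon_0\alpha+\frac{8\nu}{\beta^2}G=\frac\alpha8+\frac{\theta w}{48}G .$$

The left side is the sum of three contributions.

- When $a'$ changes, the terms $-\frac12\mathrm{dist}_0(a,a')+\theta z_{a'}$ of the player's value fall by at least $\frac14-\theta$. They contribute at least $\alpha/8$.
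- Since $\mathbb E\,e^{-2\mathrm{Lap}(\beta)}=1/(1-4\beta^2)$, the term $\theta z'_a$ and the payment together contribute
$$\frac{\theta w}{3u_a(u_a+1)}-\frac{\theta w}{6(u_a+1)^2}+\frac{\theta w}{6(u_b+1)^2}\ge\frac{\theta w}{24}G .$$
- The distance formula needs a correction, lying in $[0,4\theta]$, when $s$ equals the player's type. This event has probability at most $1/N$, so the contribution is at least $-4\theta/N\ge-\theta wG/48$.

Adding these proves (4.1). ∎

## 5 The price of publishing

### 5.1 Synopsis generators leak mutual information

We begin with the analogue of [15, Theorem 5.11]. Throughout Sections 5.1–5.4 we assume $\gamma\le\gamma_0=1/(64C_0)$, where $C_0$ is the constant of Lemma 5.2.

**Theorem 5.1.** *Let $M$ be a $(\gamma,\rho)$-synopsis generator for a class that shatters $A$, where $2\le|A|=d\le\gamma n$. Let $T$ be uniform on $A$. For every $\underline t$ there are a player $i$ and an input $\underline t'$, differing from $\underline t$ in $O(\gamma n)$ entries, such that*
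$$I\big(T;M((\underline t')^{-i},T)\big)=\Omega\big((d/\gamma n)^2\big).$$

For the welfare bounds it is not enough to find one input that leaks, since a mechanism could offer strong incentives just there. We need leakage on average, under a distribution for which we can also control the average incentive. The uniform distribution over histograms serves both purposes.

For a set $A$ of $k\ge2$ types, let $\mathrm{Hist}_m$ be the set of histograms of $m$ players on $A$. Given distributions $(P_h)_{h\in\mathrm{Hist}_m}$, define
$$L(a,b)=\mathbb E_{g\leftarrow\mathrm{Hist}_{m-1}}H^2(P_{g+e_a},P_{g+e_b}).$$

**Lemma 5.2.** *There are constants $C_0\ge1$ and $c_0>0$ with the following property. Suppose an estimator $\hat h$ satisfies $\Pr_{P_h}[\|\hat h-h\|_1\le B]\ge1-\rho$ for every $h\in\mathrm{Hist}_m$, where $k\le B\le m/C_0$. Then at least $3k/4$ types $a$ satisfy*
$$L(a,b)\ge c_0(k/B)^2\quad\text{for every }b\ne a.$$

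We call these types *exposed*.

*Proof of Theorem 5.1.* Call $m=\lceil4C_0\gamma n\rceil$ of the players free, and fix the others as in $\underline t$. Let $P_h$ be the law of the output when the free players' types are a random ordering of $h\in\mathrm{Hist}_m$.

Let $\hat h\in\mathrm{Hist}_m$ be any histogram that, together with the fixed players, agrees with the synopsis to within $\gamma$ on the shattering predicates. One exists whenever the synopsis is accurate. In that case, the predicate for $\{a:\hat h_a>h_a\}$ shows that $\frac12\|\hat h-h\|_1\le2\gamma n$. So Lemma 5.2 applies with $k=d$ and $B=4\gamma n$, and every exposed $a$ has
$$L(a,b)\ge\kappa:=c_0\Big(\frac k{4\gamma n}\Big)^2\quad\text{for all }b\ne a.\tag{5.1}$$
For independent uniform $T,T'$ this gives $\mathbb E\,L(T,T')\ge3\kappa/8$. By joint convexity, some player and some setting of the other reports have $\mathbb E\,H^2(P_T,P_{T'})\ge3\kappa/8$. Now apply (3.1). ∎

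The derivation of (5.1) holds for any shattered set of size $2\le k\le\gamma n$, any fixed players, and any $m\ge4C_0\gamma n$. It also holds if all $n$ players are ordered at random.

*Proof of Lemma 5.2.* Put
$$\beta=\frac{1-\rho}2,\quad K=\Big\lceil\frac8\beta\Big\rceil,\quad C_0=\frac{68K}\beta,\quad\ell=\frac{8B}k,\quad w=\lfloor2\ell\rfloor+1\le\frac{17B}k .$$
Draw $h$ uniformly. Conditioned on $\|\hat h-h\|_1\le B$, at least $3k/4$ coordinates have expected error at most $4B/k$. For such a coordinate $a$, Markov's inequality gives the unconditional bound
$$\Pr[|\hat h_a-h_a|\le\ell]\ge\beta .$$

Fix $b\ne a$. Partition $\mathrm{Hist}_m$ into lines by fixing all coordinates other than $a$ and $b$. Cut each line into blocks of $Kw$ consecutive histograms, leaving any remainder at the end where $h_a$ is smallest. The probability $\Pr[h_a=j]$ is nonincreasing in $j$, and it equals $(k-1)/(m+k-1)$ at $j=0$. So the remainders have total probability at most $Kwk/m\le\beta/4$.

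Consider one block. Let $\mathcal E$ be the sum of $H^2$ over its consecutive pairs, and let $P_*$ be its first distribution. By the triangle and Cauchy–Schwarz inequalities, $H^2(P_h,P_*)\le Kw\mathcal E$ throughout the block. Let $S_h$ be the event $|\hat h_a-h_a|\le\ell$. Since $\sqrt{P_h(S_h)}\le\sqrt{P_*(S_h)}+H(P_h,P_*)$, we have
$$P_h(S_h)\le2P_*(S_h)+2Kw\mathcal E .$$
An output lies in $S_h$ for at most $w$ histograms of the block. Summing over the block gives
$$\sum_hP_h(S_h)\le2w+2(Kw)^2\mathcal E .$$

Consecutive pairs have the form $(g+e_b,g+e_a)$, for distinct $g\in\mathrm{Hist}_{m-1}$. So the values $\mathcal E$ of all blocks sum to at most $|\mathrm{Hist}_m|\,L(a,b)$. Summing over blocks and dividing by $|\mathrm{Hist}_m|$ gives
$$\beta\le\frac\beta4+\frac2K+2(Kw)^2L(a,b).$$
Since $2/K\le\beta/4$, the lemma holds with $c_0=\beta/(34K)^2$. ∎

### 5.2 Arbitrary metric spaces

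For fixed $i$ and $\underline t^{-i}$, define the *incentive gap*
$$\Gamma(a,b)=v(a,P_a)-v(a,P_b)+v(b,P_b)-v(b,P_a).$$

**Lemma 5.3.**

1. *If $M$ is $\pi$-truthful and $\pi(a),\pi(b)>0$, then $\nu H^2(P_a,P_b)\le\Gamma(a,b)$.*
2. *If $M$ is moneyless and prior-free truthful, then $\nu H^2(P_a,P_b)\le v(a,P_a)-v(a,P_b)$.*
3. *If $\nu\,\mathbb E H^2(P_T,P_{T'})>\mathbb E\,\Gamma(T,T')$ for independent $T,T'\leftarrow\pi$, then reporting a fresh sample from $\pi$ is strictly better than honesty.*

*Proof.* For item 1, assume $a\ne b$, and let $w=\min(\pi(a),\pi(b))$ and $\bar P=(P_a+P_b)/2$. Let each type $t\in\{a,b\}$ replace its report by a uniform element of $\{a,b\}$ with probability $w/\pi(t)$. The report still has law $\pi$, so the expected payment and the law of the output are unchanged. The value falls by $\frac w2\Gamma(a,b)$. By convexity of KL, the mutual information falls by at least
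$$w\big[\mathrm{KL}(P_a\|P_\pi)+\mathrm{KL}(P_b\|P_\pi)-2\,\mathrm{KL}(\bar P\|P_\pi)\big]=w\big[\mathrm{KL}(P_a\|\bar P)+\mathrm{KL}(P_b\|\bar P)\big].$$
This is at least $\frac w2H^2(P_a,P_b)$.

For item 2, put mass $\alpha$ on $a$ and $1-\alpha$ on $b$. Always reporting $b$ loses $\alpha(v(a,P_a)-v(a,P_b))$ in value. By (3.1) it reduces the mutual information by at least $\alpha(1-\alpha)H^2(P_a,P_b)$. Divide by $\alpha$ and let $\alpha\to0$.

For item 3, a fresh sample leaves the expected payment unchanged, loses $\frac12\mathbb E\,\Gamma(T,T')$ in value, and leaks nothing. Apply (3.1). ∎

From now on we present the reports to the mechanism in random order, so that the law of the output depends only on their histogram. Since $H^2$ is jointly convex and values are linear, items 1 and 2 hold for these averaged laws. Likewise, if the hypothesis of item 3 holds for the averaged laws, then it holds for some $i$ and $\underline t^{-i}$.

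We take $m=\lfloor n/8\rfloor$ free players. Since $\gamma n\ge2$ and $\gamma\le\gamma_0$, we have $m\ge n/16\ge4C_0\gamma n$, so (5.1) applies.

**Theorem 5.4.** *Let $M$ be a $\delta$-efficient $(\gamma,\rho)$-synopsis generator for a class that shatters $A$, where $2\le|A|=d\le\gamma n$. Suppose $\delta<c\nu d/\gamma^2$ for a small enough constant $c$. Then $M$ is not $\pi$-truthful for any $\pi$ that is positive on $A$. If $\pi$ is uniform on $A$, then on some input a player strictly prefers a strategy that ignores his type.*

The idea is that incentives telescope. When we sum them over all histograms, only the boundary of the simplex contributes.

*Proof.* Let $k=d$, and put the $n-m$ fixed players at one point $x$. Let $\bar\Gamma(a,b)$ be the gap of the pair $(P_{g+e_a},P_{g+e_b})$, averaged over $g\leftarrow\mathrm{Hist}_{m-1}$. Let $R_a$ be the law of $s$ when $h\in\mathrm{Hist}_m$ is uniform subject to $h_a=0$.

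As $g$ varies, $g+e_a$ runs once over every histogram except those with $h_a=0$. There are $\binom{m+k-2}{k-2}$ exceptions, while $|\mathrm{Hist}_{m-1}|=\binom{m+k-2}{k-1}$. Writing $f(s)=v(a,s)-v(b,s)$, we obtain
$$\bar\Gamma(a,b)=\frac{k-1}{m}\big(\mathbb E_{R_b}f-\mathbb E_{R_a}f\big).\tag{5.2}$$
We have $|f(s)-f(x)|\le2\,\mathrm{dist}(x,s)$. By Fact 3.2, both expectations are within $4\delta/n$ of $f(x)$. So for small enough $c$,
$$\bar\Gamma(a,b)\le\frac{128k\delta}{n^2}<\frac{3\nu\kappa}8\quad\text{for all }a,b .$$
For an exposed $a$, this contradicts Lemma 5.3(1). For the uniform prior we have $\mathbb E\,L(T,T')\ge3\kappa/8$, so the hypothesis of Lemma 5.3(3) holds for some $g$. ∎

### 5.3 Mechanisms without money

**Theorem 5.5.** *Let $M$ be a $\delta$-efficient $(\gamma,\rho)$-synopsis generator for a class that shatters $A$, where $2\le|A|=d\le\gamma n$. If $M$ is moneyless and prior-free truthful, then $\delta=\Omega(\nu d^2/\gamma^2)$.*

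Here a member of a large majority can be kept honest only by moving the facility away from the majority whenever he lies. Efficiency leaves little room for such moves.

*Proof.* Fix $x\in A$. For $0\le j\le m$, form an input as follows. Take $m-1$ players with a uniform histogram on $A$, take $j$ further players with independent uniform types in $A$, and put the rest at $x$. Let $W_j=\mathbb E\,\mathrm{dist}(x,s)$ on this input. By Fact 3.2, $0\le W_j\le2\delta/n$.

We pass from $j$ to $j+1$ by moving one player from $x$ to a uniform $a\in A$. Condition on the $j$ further players, and regard the mover and the first $m-1$ players as free. By Lemma 5.3(2), applied to true type $x$, the move increases $\mathbb E\,\mathrm{dist}(x,s)$ by at least $\nu\,\mathbb E_aL(a,x)$.

At least $3d/4-1\ge d/4$ exposed types differ from $x$. Hence $W_{j+1}-W_j\ge\nu\kappa/4$. Summing over $j$ gives $2\delta/n\ge m\nu\kappa/4$, which is the claimed bound. ∎

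### 5.4 Lines and trees

**Theorem 5.6.** *Let $M$ be a $\delta$-efficient, $\pi$-truthful $(\gamma,\rho)$-synopsis generator.*

1. *If $Q\subseteq[0,1]$ and the class shatters $d$ points of positive probability, with $2\le d\le\gamma n$, then $\delta=\Omega(\nu d^3/\gamma^2)$.*
2. *If $Q$ is a $(q,D)$-tree with $q\le\gamma n$, the prior has full support, and $M$ publishes the histogram, then $\delta=\Omega(\nu Dq^2/\gamma^2)$.*

A player can gain privacy by imitating a neighboring type, which costs him little. Moreover, the boundary terms in (5.2) telescope a second time along the line or tree.

*Proof.* In each case we choose a point $x\in Q$ and a shattered set $A$ of $k\ge2$ types, arranged as a tree with root $r$. Each $a\ne r$ has a parent $a^+$ at distance $\ell_a$. We define $\phi_a:Q\to[0,1]$ by
$$v(a,s)-v(a^+,s)=\ell_a(2\phi_a(s)-1).$$
Our choices will satisfy
$$\sum_{a:\,a^+=b}\phi_a\le\phi_b\quad(b\ne r),\qquad\sum_{a:\,a^+=r}\phi_a(s)\le\frac{2\,\mathrm{dist}(x,s)}{\Lambda}\tag{5.3}$$
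for some $\Lambda>0$.

*The line.* The case $d=2$ follows from Theorem 5.4, so let $d\ge3$. Let $\Lambda$ be the distance between the two extreme shattered points. After a reflection, at least half of the shattered points lie at distance at least $\Lambda/2$ from the leftmost one, which we call $x$. Let $A$ consist of these points, and let $a^+$ be the predecessor of $a$ in $A$. Then $\phi_a(s)$ is $(s-a^+)/\ell_a$ clipped to $[0,1]$, and (5.3) follows.

*The tree.* Let $\Lambda=1$, and project every vertex onto a longest path. For one endpoint $x$ of this path, at least $q/2$ vertices project to distance at least $1/2$ from $x$. Root the tree at $x$. These vertices form a subtree $Q_u$, and we take $A=Q_u\cup\{u^+\}$ and $r=u^+$. Then $\phi_a$ is the indicator of $Q_a$, and (5.3) follows.

Now put the fixed players at $x$ and sum (5.2) over the edges of $A$:
$$\sum_{a\ne r}\frac{\bar\Gamma(a,a^+)}{\ell_a}=\frac{2(k-1)}m\sum_{a\ne r}\big(\mathbb E_{R_{a^+}}\phi_a-\mathbb E_{R_a}\phi_a\big)\le\frac{128k\delta}{\Lambda n^2}.\tag{5.4}$$
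For the inequality, collect the terms that involve each $R_b$. By (5.3) they sum to at most 0 when $b\ne r$. By (5.3) and Fact 3.2 they sum to at most $4\delta/(\Lambda n)$ when $b=r$.

By Lemma 5.3(1), $\bar\Gamma(a,a^+)\ge\nu L(a,a^+)\ge0$. Let $X$ be the set of exposed types other than $r$, so that $|X|\ge k/4$. Then (5.1) and (5.4) give
$$\delta=\Omega\Big(\frac{\nu k}{\gamma^2}\sum_{a\in X}\frac\Lambda{\ell_a}\Big).$$
On the line the lengths $\ell_a$ sum to at most $\Lambda$, so the last sum is at least $k^2/16$ by Cauchy–Schwarz, and $k\ge d/2$. On the tree the sum is at least $kD/4$, and $k\ge q/2$. ∎

**Remark 5.7.** The bound $\Omega(\nu q^3/\gamma^2)$ also holds for the uniform prior on $Q=[0,1]$, when the class contains all unions of $q$ equal bins and $4\le q\le\gamma n$. Here we assume that honesty has finite information cost and integrable payments.

For $u\in[0,1/q)$, let $A_u$ contain the point at offset $u$ in each bin inside $[1/2,1]$. Take $x=0$ and $\Lambda=1$. Given two adjacent bins, apply the deviation of Lemma 5.3(1) to their points of offset $u$, for all $u$ at once. This yields the inequality of that item on average over $u$. Both (5.1) and (5.4) hold for each $A_u$, with every $\ell_a=1/q$. Averaging over $u$ completes the argument.

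### 5.5 Truthful publication implies replicability

An algorithm is *$\tau$-replicable* [11] if, for every distribution, two runs with independent samples and the same coins agree with probability at least $1-\tau$.

**Theorem 5.8.** *Let $Q$ be finite. Let $M$ be a moneyless, prior-free truthful, $\delta$-efficient $(\gamma,\rho)$-synopsis generator for a class $\mathcal C$ of VC-dimension $d$. For $\tau\in(0,1)$ and a large enough absolute constant $C$, put*
$$N=\left\lceil\frac{4\delta}{\nu\tau^2}+\frac{C(d+\log(2/\tau))}{\gamma^2}\right\rceil.$$
*If $N\le n/8$, then a $\tau$-replicable algorithm with at most $2N$ samples estimates the means of all $F\in\mathcal C$ to within $18\gamma$, with probability at least $1-\rho-\tau$.*

*Proof.* Fix $x\in Q$ and let $w=\lfloor n/(8N)\rfloor$. The algorithm uses its coins to choose $J$ uniformly from $\{N+1,\dots,2N\}$, so that $n/16\le wJ\le n/4$. Given samples $X=(X_1,\dots,X_J)$, it runs $M$ on $w$ copies of each sample, with the other players at $x$. Call the law of the output $P_X$.

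Subtracting the contribution of the players at $x$ and rescaling gives the empirical means to within $16\gamma$. By the VC uniform convergence theorem, these are within $\gamma$ of the true means except with probability $\tau$. We clip the estimates to $[0,1]$ and round them to multiples of $\gamma$. This gives the stated accuracy and a finite set of outputs.

Let $V_J$ be the expectation of $\mathrm{dist}(x,s)$ with $J$ samples. Let $X^{-j}$ denote $X$ without its $j$th sample. The input for $X$ is obtained from that for $X^{-j}$ by changing $w$ reports from $x$ to $X_j$. By Cauchy–Schwarz and Lemma 5.3(2),
$$\mathbb E\,H^2(P_X,P_{X^{-j}})\le\frac w\nu(V_J-V_{J-1}).$$
The Efron–Stein inequality states that $\mathrm{Var}\,f(X)\le\sum_j\mathbb E(f(X)-f_j(X^{-j}))^2$ for any functions $f_j$. Apply it pointwise to the square roots of the densities. For an independent sample $X'$, it gives
$$\tfrac12\mathbb E\,H^2(P_X,P_{X'})\le\frac n{4\nu}(V_J-V_{J-1}).$$
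Averaging over $J$ and using Fact 3.2 gives $\mathbb E\,H^2(P_X,P_{X'})\le\delta/(\nu N)\le\tau^2/4$.

Finally, correlated sampling (see [3]) draws from distributions on a finite set so that, with shared coins, draws from $P$ and $P'$ differ with probability at most $2\,\mathrm{TV}(P,P')$. If we use it for the rounded estimates, then two runs differ with probability at most $2\,\mathbb E\,H(P_X,P_{X'})\le\tau$. ∎

For example, the $k$ coordinate predicates on $\{0,1\}^k$ have VC-dimension at most $\log_2k$. Estimating them replicably, with small enough constant parameters, requires $\tilde\Omega(k)$ samples [3]. So for small constant $\gamma,\rho$ and $n\ge k$, a moneyless, prior-free truthful mechanism that publishes them has $\delta=\tilde\Omega(\nu k)$, whatever the metric.

## 6 Conclusions

Under mutual information cost, a facility location mechanism can publish data truthfully if it gives up enough welfare. For small error and in the ranges stated above, the price can be linear, quadratic or cubic in the number of shattered types. Which of these occurs depends on the geometry and on the availability of money.

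Our mechanisms use finite type spaces, and we do not know whether the bound of Remark 5.7 is attained on the continuous line. We also do not know whether Theorem 5.8 has a converse that would characterize the price of every class of predicates.

## A The max-divergence cost

Assumption 5.1 of [15], with $\eta=0$, has two parts. A strategy that ignores the type costs nothing. For some constant $c_1>0$, honesty costs type $a$ at least $c_1\sup_{b,S}\log(P_a(S)/P_b(S))$. In particular, honesty costs at least $c_1\mathrm{TV}(P_a,P_b)$ for every $b$.

**Proposition A.1.** *Let $\rho<1/2$, $n\ge40$ and $1/n\le\gamma\le1/10$. Let $M$ be a $\delta$-efficient $(\gamma,\rho)$-synopsis generator for a single predicate $F$ with $F(a)\ne F(b)$. Suppose the information cost satisfies the assumption above, and*
$$\delta<\frac{c_1(1-2\rho)\,\nu n}{384\gamma}.$$
*Then on some input, a player whose type is uniform on $\{a,b\}$ strictly prefers reporting a fresh uniform element of $\{a,b\}$ to honesty.*

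*Proof.* Start with every player at $a$, and move $m=\lfloor n/4\rfloor$ of them to $b$, one at a time. Let $\Gamma_j$ and $\mathrm{TV}_j$ be the incentive gap and the statistical distance at step $j$. The gaps telescope, so Fact 3.2 gives $\sum_j\Gamma_j\le8\delta/n$.

Put $r=\lfloor2\gamma n\rfloor+1$, which is at most $\min(m,3\gamma n)$. Inputs $r$ steps apart have disjoint sets of accurate outputs, so their output laws have statistical distance at least $1-2\rho$. Hence
$$\sum_j\mathrm{TV}_j\ge(1-2\rho)\lfloor m/r\rfloor\ge\frac{1-2\rho}{48\gamma}.$$
Some step therefore has $\Gamma_j<c_1\nu\,\mathrm{TV}_j$. By reporting at random, the player who moves at that step keeps the same expected payment, loses $\Gamma_j/2$ in value, and saves at least $c_1\nu\,\mathrm{TV}_j$. ∎
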